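# FROM VALUE CONSENSUS TO A ROBUST JOINT POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized robust Q-learning leaves every agent with its own $\epsilon$-accurate copy of the optimal Q-table. We ask how good a joint policy the agents can form from these copies. Consider $N$ agents with $m$ actions each, $S$ states and joint action space $\mathcal A$. Without a shared random seed, the normalized minimax loss is at least $1-m^{1-N}$ for every $\epsilon>0$, and this constant is exact for one state as $\epsilon\to0$. With $K$ seed values, the limiting loss is $\min\{1,S(m^{N-1}-1)/K\}$ within a factor of two. With an unlimited seed, the loss is
$$\min\Big\{1,\ \big(S\min\{S,\log N\}\big)^{1/4}\sqrt{\epsilon\log|\mathcal A|}\Big\}$$
within universal constant factors. We also find the exact alphabet size at which one broadcast message makes the loss vanish. From a fixed initial state, the growth in $S$ with an unlimited seed is caused by robustness: it occurs at every positive contamination level and is absent without contamination.

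***Index Terms*—** Robust Markov decision process, decentralized Q-learning, policy extraction, shared randomness, minimax lower bound

## 1. INTRODUCTION

In collaborative multi-agent reinforcement learning, networked agents with private rewards can learn the team's Q-function by combining local updates with average consensus. The multi-agent robust Q-learning (MARQ) algorithm of [1] does this under $R$-contamination of the transition kernel. Its guarantee concerns the local Q-tables, and in its experiments each agent acts greedily on its own table. For a single agent, an accurate table yields a good greedy policy [2]. A team, however, executes one coordinate from each of $N$ possibly different maximizers. In this paper, we determine what any rule for this last step can guarantee.

Consensus Q-learning was analyzed in [3, 4], with guarantees on the tables. Miscoordination at ties is classical [5], and a common tie-breaking order removes it when the tables are identical [6]. A topological obstruction to coordination from differing estimates, and a remedy by shared randomness, appear for two-player bandits in [7]. The closest quantitative results concern replicability. The work [8] studied estimation of $d$ coin biases. It proved that the optimal list size is $d+1$, that $\lceil\log(d/\delta)\rceil$ shared bits suffice for failure probability $\delta$, and that $\Omega(\log d)$ bits are necessary. The works [9, 10] solve $S$ best-arm problems replicably at an accuracy cost of order $\sqrt S$, up to logarithmic factors, and [9] gives nearly matching sample lower bounds. The optimal sensitivity of a single soft maximum was found in [11]. The lower bounds in [8, 9, 11] require outputs to be identical or stable. A team needs only a high return, and each agent outputs only its own, possibly randomized, action.

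Our contributions are as follows. First, we find the exact limit of private randomization for one state. Second, we determine the necessary number of seed values within a factor of two, and the necessary broadcast alphabet exactly. Third, we determine the loss with an unlimited seed, with no logarithmic gap in the numbers of states, actions or agents. This includes a factor $\min\{S,\log N\}$ that a comparison of two runs cannot detect. We also give an example in which the greedy policy of MARQ eventually has the worst possible value forever.

## 2. PROBLEM MODEL

In this section, we define the extraction problem and record two facts about robust values.

There are $N\ge2$ agents, each with action set $\mathbb Z_m$, $m\ge2$, so $\mathcal A=\mathbb Z_m^N$. The state space $\mathcal S$ has $S\ge1$ elements. The reward averaged over agents is $\bar r(s,a)\in[0,1]$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. As in [1], the transition law at $(s,a)$ lies in $\{(1-R)\hat p^{s,a}+Rq:q\in\Delta(\mathcal S)\}$, where $R\in[0,1]$. Let $V_\pi$ be the worst-case discounted value of a stationary policy $\pi$.

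**Theorem 1** ([12], specialized to contamination)**.** *$V_\pi$ is the unique fixed point of the monotone $\gamma$-contraction*
$$T_\pi V(s)=\sum_a\pi(a|s)\Big[\bar r(s,a)+\gamma(1-R)\,\hat p^{s,a}\!\cdot V+\gamma R\min_{s'}V(s')\Big].$$
*The optimal robust value is the unique solution of $V^*(s)=\max_aQ^*(s,a)$, where $Q^*$ is the bracket evaluated at $V^*$.*

Define $\operatorname{loss}(\pi)=(1-\gamma)\|V^*-V_\pi\|_\infty\in[0,1]$. An *$\epsilon$-instance* is a robust Markov decision process (MDP) together with tables satisfying $\|Q^{(i)}-Q^*\|_\infty\le\epsilon$ for all $i$.

An *extraction rule* consists of a random seed $\omega$, independent of the instance, and measurable maps $f_1,\dots,f_N$. Agent $i$ uses the local policy $f_i(Q^{(i)},\omega)\in\Delta(\mathbb Z_m)^{\mathcal S}$, and the team executes the product policy $\pi_\omega$. The rule may depend on $S,N,m,\gamma,R,\epsilon$. Our object is
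$$L(\epsilon,K)=\inf_{\text{rules}}\ \sup_{\epsilon\text{-instances}}\mathbb E\operatorname{loss}(\pi_\omega),$$
where $\omega$ has any distribution on at most $K$ values. We write $K=\infty$ for an unrestricted seed. Define $L_{\rm bc}(\epsilon,K)$ in the same way, except that agent $N$ chooses $\omega\in\{1,\dots,K\}$ as a function of its table and broadcasts it.

Throughout, $\log$ has base two, $c,C>0$ denote universal constants, and
$$M=m^{N-1},\qquad d=S(M-1),\qquad \kappa=\sqrt{S\min\{S,\log N\}},\qquad \Gamma=\kappa\log|\mathcal A|.$$

The first fact serves the upper bounds. For deterministic $\pi$,
$$\operatorname{loss}(\pi)\le\max_s\,[V^*(s)-Q^*(s,\pi(s))].\tag{1}$$
Indeed, if the right side is $D$, then $T_\pi V^*\ge V^*-D$, and iteration gives $V_\pi\ge V^*-HD$.

The second fact serves the lower bounds. A *loop MDP* has $\hat p^{s,a}(s)=1$ and a reward $r$ with $\max_ar(s,a)=1$ at every state. Then $V^*\equiv H$ and $Q^*=r+\gamma H$. Put $D_\pi(s)=1-\sum_a\pi(a|s)r(s,a)$. Substitution in Theorem 1 verifies that
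$$(1-\gamma)(V^*-V_\pi)(s)=(1-\beta)D_\pi(s)+\beta\max_{s'}D_\pi(s'),\qquad \beta=\frac{\gamma R}{1-\gamma+\gamma R}.\tag{2}$$
In particular, $\operatorname{loss}(\pi)=\max_sD_\pi(s)$.

## 3. DECENTRALIZED ROBUST POLICY EXTRACTION

In this section, we present an extraction rule, state the minimax bounds, and prove them.

Let $\mathcal B=\mathbb Z_m^{N-1}$. Agent $i$ computes the gaps
$$u^i(s,b)=\max_aQ^{(i)}(s,a)-\max_{a_N}Q^{(i)}(s,(b,a_N)),\qquad b\in\mathcal B.$$
They satisfy $\min_bu^i(s,b)=0$ and $\|u^i-u^N\|_\infty\le4\epsilon$.

A *plan* is a vector $\mathbf b=(b_s)\in\mathcal B^{\mathcal S}$. Agent $i<N$ executes it by playing coordinate $i$ of $b_s$. Agent $N$ executes it by maximizing $Q^{(N)}(s,(b_s,\cdot))$. If all agents hold the same plan, (1) gives
$$\operatorname{loss}\le\max_su^N(s,b_s)+2\|Q^{(N)}-Q^*\|_\infty.\tag{3}$$

Algorithm 1 selects the plan by correlated sampling [13]. Sampling all states jointly follows [9], and the resulting square-root saving goes back to parallel repetition [14]. We use truncated power weights to avoid a factor $\log S$.

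---
**Algorithm 1** Correlated policy extraction, at agent $i$

**Input:** $Q^{(i)}$, an integer $B\ge1$, and a shared i.i.d. sequence $(\mathbf b_k,U_k)_{k\ge1}$, uniform on $\mathcal B^{\mathcal S}\times[0,1]$

1. Set $v^i(s,b)=\big(1-\lfloor u^i(s,b)/\epsilon\rfloor/B\big)_+$.
2. Form the distribution $\mu^i(\mathbf b)\propto\prod_sv^i(s,b_s)^p$, where $p=\log|\mathcal A|$.
3. Find the first $k$ with $U_k<\mu^i(\mathbf b_k)$.

**Output:** the local policy executing $\mathbf b_k$

---

We first show that some shared resource is necessary.

**Theorem 2** (No Shared Seed)**.** *For every $\epsilon>0$, $L(\epsilon,1)\ge1-1/M$. If $S=1$, then also $L(\epsilon,1)\le1-1/M+2\epsilon/M$.*

The upper bound is attained when $N-1$ agents ignore their tables and play uniformly. For one state, no tie-breaking or softmax rule improves on this as $\epsilon\to0$.

**Theorem 3** (Finite Seed or Message)**.** *For every $\epsilon>0$ and finite $K$,*
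$$\tfrac12\min\{1,d/K\}\le L(\epsilon,K)\le d/K+(9K+2)\epsilon.$$
*Moreover, $L_{\rm bc}(\epsilon,K)\ge1/2$ if $K\le d$, whereas $L_{\rm bc}(\epsilon,d+1)\le(9d+11)\epsilon$.*

Our main result gives the dependence on the accuracy.

**Theorem 4** (Minimax Extraction Loss)**.** *For all $S,N,m,\gamma,R$ and $\epsilon>0$,*
$$c\min\{1,\sqrt{\epsilon\Gamma}\}\le L(\epsilon,\infty)\le C\min\{1,\sqrt{\epsilon\Gamma}\}.\tag{4}$$
*If $\epsilon\Gamma\le1$, then for every finite $K$,*
$$L(\epsilon,K)\le C\sqrt{\epsilon\Gamma}+C\big(N+\log(1/\epsilon)\big)\,d/K.\tag{5}$$

Thus a small loss $\ell$ requires accuracy of order $\ell^2/\Gamma$, while $\ell/2$ suffices for identical tables. In the upper bound, the square root is paid only on the disagreement between tables: an error common to all tables enters linearly through (3). The bounds stated in [1] give disagreement of order $\alpha$ and total error of order $\sqrt\alpha$, up to logarithms, at step size $\alpha$. Algorithm 1 therefore turns them into a policy guarantee of the same order in $\alpha$.

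The contamination level matters when the initial state is fixed.

**Corollary 1** (Cost of Robustness)**.** *Replace the loss by $(1-\gamma)(V^*-V_\pi)(s_0)$ for a given state $s_0$. All upper bounds above remain valid, and all lower bounds remain valid after multiplication by $\beta$. If $R=0$, the minimax loss with an unlimited seed is at most $C\sqrt{\epsilon H\log|\mathcal A|}$, regardless of $S$.*

The proofs use three lemmas. The first lets us handle private randomization. Let $\mathcal Z=\{a\in\mathcal A:\sum_ia_i=0\}$, so $|\mathcal Z|=M$.

**Lemma 1.** *Let $a_1,\dots,a_N$ be independent random elements of a finite abelian group, and let $z_i$ be a most likely value of $a_i$.*

*(a) If $\mathbb P(\sum_ia_i=0)=1-\phi>1/2$, then $\mathbb P(a_i=z_i)>1/2$ for all $i$, $\sum_iz_i=0$, and $\mathbb P(a=z)\ge1-2\phi$.*

*(b) Suppose the group is $\mathbb Z_m$ and $r:\mathcal A\to[0,1]$ vanishes outside $\mathcal Z$. Then $1-r(z)\le4(1-\mathbb Er(a))$. If $\mathbb Er(a)>1/2$, then $r(z)>0$.*

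*Proof.* (a) Adding an independent variable cannot increase the largest atom. Hence every summand and every partial sum has an atom of mass above $1/2$. Let independent $X,Y$ have atoms $x,y$ of masses $p_1,p_2>1/2$. Each value of $X+Y$ other than $x+y$ has mass at most $p_1(1-p_2)+(1-p_1)p_2<1/2$. Also,
$$2\,\mathbb P(X+Y=x+y)-1\le(2p_1-1)(2p_2-1).$$
With $q_i=\mathbb P(a_i=z_i)$, induction gives $\sum_iz_i=0$ and $1-2\phi\le\prod_i(2q_i-1)\le\prod_iq_i$.

(b) Put $D=1-\mathbb Er(a)$ and $\phi=\mathbb P(a\notin\mathcal Z)\le D$. If $D\le1/4$, then $\mathbb P(a=z)\ge1/2$, so $1-r(z)\le2D$. Otherwise the first claim is trivial. If $D<1/2$ and $r(z)=0$, then $\mathbb Er(a)\le(1-\phi)-(1-2\phi)<1/2$, a contradiction. □

The second lemma is the standard fact behind the polytopal Sperner lemma [15], which is also used in [8].

**Lemma 2.** *A continuous self-map of a convex polytope that sends every face into itself is surjective.*

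*Proof.* On the boundary, the straight-line homotopy to the identity stays within faces. The map thus has degree one and covers the interior. Its image is closed. □

The third lemma compares all $N$ sampling distributions at once.

**Lemma 3.** *Let $v^i:\mathcal S\times\mathcal B\to[0,1]$ satisfy $\max_bv^i(s,b)=1$ and $\|v^i-v^N\|_\infty\le\delta$ for all $i,s$. Define $\mu^i$ as in Algorithm 1. Then*
$$\frac{\sum_{\mathbf b}\min_i\mu^i(\mathbf b)}{\sum_{\mathbf b}\max_i\mu^i(\mathbf b)}\ge1-48\Gamma\delta.$$

*Proof.* Let $q=\max\{2,\log N\}\le p$. Fix $i$, put $v_t=(1-t)v^N+tv^i$, and let $\mu_t$ be the corresponding product distribution. Its support is constant for $0<t<1$. Under $\mathbf b\sim\mu_t$, the variables
$$W_s=(v^i-v^N)(s,b_s)/v_t(s,b_s)$$
are independent. Since $\max_bv_t(s,b)\ge1/2$ and $M\le2^p$, we have $\mathbb E|W_s|^p\le M(2\delta)^p\le(4\delta)^p$.

The triangle inequality, and separately symmetrization with Khintchine's inequality, give
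$$\Big\|\sum_s(W_s-\mathbb EW_s)\Big\|_{L^q(\mu_t)}\le8\delta\min\{S,\sqrt{qS}\}\le12\delta\kappa.$$
As $\partial_t\ln\mu_t=p\sum_s(W_s-\mathbb EW_s)$, it follows that $\|\partial_t\mu_t^{1/q}\|_{\ell_q}\le12\Gamma\delta/q$.

Put $y^i=(\mu^i)^{1/q}$ and $e=\max_i|y^i-y^N|$. Integrating in $t$ and using $N^{1/q}\le2$ gives $\|e\|_{\ell_q}\le\rho:=24\Gamma\delta/q$. We may assume $\rho<1$. Since $\max_iy^i\le y^N+e$, $y^N\le\min_iy^i+e$ and $\|y^N\|_{\ell_q}=1$, the ratio is at least $((1-\rho)/(1+\rho))^q\ge1-2q\rho$. □

*Proof of Theorem 2.* For $x\in\Delta(\mathbb Z_m)$, take the loop MDP that pays $x_j/\max_kx_k$ for the action $(j,\dots,j)$ in every state, and zero otherwise. Perturb the agents' tables independently and uniformly in $[-\epsilon,\epsilon]^{\mathcal S\times\mathcal A}$.

Fix a state, and let $p_i(x)$ be agent $i$'s action distribution there, averaged over its perturbation. This is continuous in $x$, because the convolution of a bounded measurable function with a density is continuous. By independence, the expected reward is $\sum_jw_j(x)$, where
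$$w_j(x)=\frac{x_j}{\max_kx_k}\prod_ip_i(x)(j).$$
If this sum vanishes for some $x$, the expected loss there is one. Otherwise Lemma 2 applies to $w/\sum_jw_j$ and gives an $x$ at which all $w_j$ are equal. At this $x$, the AM–GM inequality yields
$$\sum_jw_j=m\Big(\prod_jw_j\Big)^{1/m}\le m\prod_i\Big(\prod_jp_i(x)(j)\Big)^{1/m}\le m^{1-N}.$$
By (2), the loss averaged over the perturbations is at least $1-1/M$.

For $S=1$, let agent $N$ play its coordinate of a maximizer of its table, and let the others play uniformly. The expected reward is at least $(\max\bar r-2\epsilon)/M$, which gives the upper bound. □

*Proof of Theorem 3.* The upper bounds use shifted thresholds, as in [8]. Given $k\in\{1,\dots,K\}$, agent $i$ takes $b_s$ to be the first $b$, in a fixed order, with $u^i(s,b)\le9k\epsilon$. All plans agree unless some $u^N(s,b)$ lies in $[(9k-4)\epsilon,(9k+4)\epsilon]$. These intervals are disjoint and exclude zero, and at most $d$ gaps of agent $N$ are nonzero. So at most $d$ intervals are occupied. A uniform $k$ gives the seed bound by (3). If $K=d+1$, agent $N$ can broadcast the index of an unoccupied interval.

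For the lower bounds, let $\mathcal X=\Delta(\mathcal Z)^{\mathcal S}$. This polytope has dimension $d$, and its vertices $e_z$ are indexed by $z\in\mathcal Z^{\mathcal S}$. For $x\in\mathcal X$, take the loop MDP with reward $x_s(a)/\max_{a'}x_s(a')$ on $\mathcal Z$ and zero elsewhere. Give agent $N$ the exact table, and perturb the other tables as in the preceding proof. For each seed value $j$, their averaged local policies $p_{i,j}(x)$, $i<N$, are continuous in $x$.

Call $j$ *successful* at $x$ if some local policy of agent $N$, together with these policies, earns expected reward above $1/2$ in every state. We claim that for any set $J$ of at most $d$ seed values, there is an $x$ at which none is successful.

Suppose otherwise. For $j\in J$ and $z\in\mathcal Z^{\mathcal S}$, define
$$O_{j,z}=\{x:\ j\text{ is successful at }x,\ \ p_{i,j}(x)(z_{s,i}|s)>1/2\text{ for all }s\text{ and all }i<N\}.$$
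These sets are open, and they cover $\mathcal X$ by Lemma 1(a). The first $N-1$ coordinates determine an element of $\mathcal Z$. Hence the sets with a given $j$ are disjoint, and Lemma 1(b) shows that $x_s(z_s)>0$ for all $s$ whenever $x\in O_{j,z}$.

Take a partition of unity $\varphi_{j,z}$ subordinate to this cover, and set $F(x)=\sum_{j,z}\varphi_{j,z}(x)e_z$. Every zero coordinate of $x$ is a zero coordinate of $F(x)$, so $F$ preserves faces. But $F(x)$ is always a convex combination of at most $d$ vertices. The image of $F$ therefore lies in finitely many sets of dimension at most $d-1$. This contradicts Lemma 2 and proves the claim.

At the resulting $x$, each $j\in J$ has expected loss at least $1/2$, by (2) and $\mathbb E\max_s\ge\max_s\mathbb E$. For a seed, let $J$ contain the $\min\{K,d\}$ most likely values, whose total probability is at least $\min\{1,d/K\}$. For a broadcast with $K\le d$, let $J$ contain all messages. The message and agent $N$'s policy depend only on $x$, so the same conclusion applies. □

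*Proof of Theorem 4, upper bounds.* Assume $\epsilon\Gamma\le1$, since the loss never exceeds one. In Algorithm 1, $\|v^i-v^N\|_\infty\le4/B$. All plans agree if the first proposal accepted by anyone is accepted by everyone. The probability of this event is the ratio in Lemma 3. Thus disagreement has probability at most $\phi=192\Gamma/B$.

A plan accepted by agent $N$ has $u^N(s,b_s)<B\epsilon$ for every $s$. By (3), the expected loss is at most $(B+2)\epsilon+\phi$. Taking $B=\lceil\sqrt{\Gamma/\epsilon}\rceil$ proves the upper bound in (4).

For (5), we use Newman's sampling argument [16]. The plans depend only on the seed and on $(v^1,\dots,v^N)$, which has at most $\Lambda=(B+1)^{SM}9^{NSM}$ possible values. Draw $K$ independent seeds. For a fixed tuple, the number $F$ of seeds causing disagreement satisfies $\mathbb E2^F\le e^{K\phi}$. By Markov's inequality and a union bound, some list of $K$ seeds has $F\le2K\phi+\log\Lambda+1$ for every tuple. Choose uniformly from this list. Since $SM\le2d$ and $B+1\le2/\epsilon$, (5) follows. □

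*Proof of Theorem 4, lower bound.* We first show that a good team can be made to agree on an entire joint policy. We then show that agreement is limited, because each agent tends to select entries that its own table overestimates.

Suppose a rule has expected loss at most $\ell>0$ on every instance. We may assume $\ell\le10^{-5}$.

**Step 1: a random instance.** Let $\mathcal C\subseteq\mathcal Z$ be a maximal set with pairwise Hamming distances above $N/20$. A ball of radius $N/20$ has at most $2^{0.29N}m^{0.05N}\le m^{0.34N}$ points. Hence
$$n:=|\mathcal C|\ge m^{0.66N-1}\ge|\mathcal A|^{0.16},$$
and in particular $n\ge2$. Set
$$\tau=\frac{2000\,\ell}{\ln n},\qquad \eta=\min\Big\{\frac{\epsilon}{2\tau},\frac{10^{-5}}{\kappa}\Big\}.$$
For $y\in\mathbb R^{\mathcal S\times\mathcal C}$, define
$$r_y(s,a)=\Big(1-\tau\big(\max_{a'}y_{s,a'}-y_{s,a}\big)\Big)_+\quad\text{for }a\in\mathcal C,$$
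and $r_y(s,a)=0$ otherwise.

Let $X$ have independent entries with density $e^{-|x|}/2$. Let $\xi^1,\dots,\xi^N$ be independent arrays of uniform signs, and put $Y^i=X+\eta\xi^i$. Use the loop MDP with reward $r_X$ and the tables $Q^{(i)}=r_{Y^i}+\gamma H$. Their errors are at most $2\tau\eta\le\epsilon$.

Let $h_i(y)\in\mathbb Z_m^{\mathcal S}$ list agent $i$'s most likely actions on the table $r_y+\gamma H$. Ties are broken in a fixed order, and we suppress the dependence on $\omega$. Put $\hat a=(h_i(Y^i))_i$, and write $\hat a_s$ for its joint action at $s$. By Lemma 1(b) and (2),
$$\mathbb E\max_s\,[1-r_X(s,\hat a_s)]\le4\ell,\qquad\text{so}\qquad\mathbb P(\hat a\notin\mathcal C^{\mathcal S})\le4\ell.\tag{6}$$

**Step 2: high return implies agreement.** Measure the distance between deterministic joint policies by the number of agents whose local policies differ. Let $g(y)$ be an element of $\mathcal C^{\mathcal S}$ nearest to $(h_1(y),\dots,h_N(y))$, again with fixed tie-breaking. We show that the event $\mathcal E=\{g(Y^1)=\dots=g(Y^N)=\hat a\}$ satisfies
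$$\mathbb P(\mathcal E^c)\le648\,\ell.\tag{7}$$

Condition on $(X,\omega)$, so that the $Y^i$ are i.i.d. Let $\phi$ be the conditional probability that $\hat a\notin\mathcal C^{\mathcal S}$, and suppose $\phi\le1/4$. Lemma 1(a), in the group $\mathbb Z_m^{\mathcal S}$, gives $z$ with $\mathbb P(\hat a=z)\ge1-2\phi>\phi$. Thus $z\in\mathcal C^{\mathcal S}$, and independence gives
$$\sum_i\mathbb P(h_i(Y^i)\ne z_i)\le-\ln(1-2\phi)\le4\phi.$$
Since the $Y^i$ have the same law, for each $j$ the expected distance from $(h_i(Y^j))_i$ to $z$ is at most $4\phi$. The event $g(Y^j)\ne z$ requires distance above $N/40$, so it has probability at most $160\phi/N$. Therefore $\mathcal E$ fails with conditional probability at most $162\phi$. This also holds trivially if $\phi>1/4$. Averaging and using (6) proves (7).

**Step 3: selected entries are overestimated.** By Bayes' rule,
$$\mathbb E[\xi^1_{s,a}\mid Y^1]=\vartheta(Y^1_{s,a}),\qquad\vartheta(y)=\tanh\frac{|y+\eta|-|y-\eta|}{2}.$$
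Here $|\vartheta|\le\tanh\eta$, and $\vartheta(y)=\tanh\eta$ for $y\ge\eta$. Put $\theta_s=\vartheta(Y^1_{s,g(Y^1)_s})$ and $\lambda=(\ln n)/10$. For fixed $s$, consider three events.

- The event $\max_aX_{s,a}<\lambda+2\eta$ has probability at most $\exp(-n^{0.9}e^{-2\eta}/2)<0.41$.
- The event $1-r_X(s,\hat a_s)\ge\tau\lambda=200\ell$ has probability at most $0.02$, by (6).
- The event $\mathcal E^c$ has probability at most $0.02$, by (7).

If none occurs, then $g(Y^1)_s=\hat a_s$ and $X_{s,\hat a_s}>2\eta$, so $\theta_s=\tanh\eta$. Consequently,
$$\mathbb E\theta_s\ge(0.55-0.45)\tanh\eta\ge\eta/20.\tag{8}$$

**Step 4: overestimation limits agreement.** Let $\Xi^{(i)}$ be the $N\times S$ matrix whose $(j,s)$ entry is $\xi^j_{s,g(Y^i)_s}$. Given $(Y^1,\omega)$, the entries of $\Xi^{(1)}$ are independent signs. The first row has means $\theta_s$, and all other rows are uniform.

For a sign matrix, let $w_i$ equal $1/k$ if row $i$ is one of exactly $k$ rows with the smallest sum, and zero otherwise. Then $\sum_iw_i=1$. On $\mathcal E$, all the matrices $\Xi^{(i)}$ coincide. By symmetry,
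$$\mathbb P(\mathcal E)\le N\,\mathbb Ew_1(\Xi^{(1)})=\mathbb E\prod_s(1+\theta_s\zeta_s)\le\mathbb Ee^{\theta\cdot\zeta}.\tag{9}$$
Here $\zeta$ is independent of $\theta$, and is a row of smallest sum among $N$ independent uniform sign rows, with ties broken uniformly.

We bound the linear term first. Let $\Sigma_1,\dots,\Sigma_N$ be the sums of these rows. Split the columns into $k=\min\{S,\lceil(\log N)/4\rceil\}$ blocks of size at least $S/(2k)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block size with probability at least $1/16$. Hence $\mathbb P(\Sigma_i\ge\kappa/6)\ge16^{-k}\ge1/(16N)$. Considering the event that $\Sigma_1\le0$ and another row reaches $\kappa/6$, we get
$$\mathbb E\max_i\Sigma_i=\mathbb E\big[\max_i\Sigma_i-\Sigma_1\big]\ge\tfrac12(1-e^{-1/32})\frac\kappa6\ge\frac\kappa{400}.$$
By symmetry, $\mathbb E\zeta_s\le-\kappa/(400S)$ for each $s$. With (8), this gives $\mathbb E[\theta\cdot\zeta]\le-\eta\kappa/8000$.

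For the remainder, put $W=\theta\cdot\zeta/(\eta\kappa)$. We claim that $\mathbb Ee^{|W|}\le7$. If $S\le\log N$, then $|W|\le1$. Otherwise put $q=\log N\ge1$, so $\kappa^2=qS$. The law of $\zeta$ is at most $N$ times the uniform law, and $|\theta_s|\le\eta$. Thus $\mathbb Ee^{q|W|}\le2Ne^{q/2}$, and Jensen's inequality gives $\mathbb Ee^{|W|}\le4\sqrt e<7$.

For $0\le t\le1$, the power series shows that $e^{tW}\le1+tW+t^2e^{|W|}$. Taking $t=\eta\kappa\le10^{-5}$ in (9) and using (7), we obtain
$$648\,\ell\ge\frac{\eta\kappa}{8000}-7(\eta\kappa)^2\ge5\cdot10^{-5}\min\Big\{\frac{\epsilon\kappa\ln n}{4000\,\ell},\,10^{-5}\Big\}.$$
Since $n\ge|\mathcal A|^{0.16}$, this implies $\ell\ge c\min\{1,\sqrt{\epsilon\Gamma}\}$. □

*Proof of Corollary 1.* The loss at $s_0$ never exceeds $\operatorname{loss}(\pi)$. All lower-bound proofs use only loop MDPs, where (2) shows that it is at least $\beta\operatorname{loss}(\pi)$.

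For $R=0$, run the one-state version of Algorithm 1 at each state, with independent seeds. Each state has disagreement probability at most $\phi=192\log|\mathcal A|/B$. Let $T$ be the first time the trajectory reaches a state with disagreement. A state's seed is independent of the time of the first visit to it, so $\mathbb P(T=t)\le\phi$ for every $t$. Before time $T$, every action has $Q^*$-gap at most $(B+2)\epsilon$. The expected loss at $s_0$ is therefore at most
$$(B+2)\epsilon+\mathbb E\gamma^T\le(B+2)\epsilon+H\phi.$$
Take $B=\lceil\sqrt{H\log|\mathcal A|/\epsilon}\rceil$; the case $\epsilon>1$ is trivial. □

## 4. AN EXAMPLE

In this section, we show by exact calculation that MARQ itself can produce tables on which greedy extraction fails.

Take $N=m=2$, any $\gamma$ and $R$, and two states $x,y$. At $x$, the joint action $00$ pays the two agents $(2,0)$ and the action $11$ pays $(0,2)$. At $y$, the action $00$ pays $(1,1)$. These three state-action pairs nominally lead to $y$. All other pairs pay zero and lead to $x$. Then $V^*\equiv H$ and $Q^*=\bar r+H-1$.

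Run MARQ with the uniform behavior policy and a step size $\alpha\in(0,1)$, starting both tables at $Q^*$. After a transition to $s'$, agent $i$ moves the visited entry a fraction $\alpha$ toward
$$r^{(i)}+\gamma R\min_sV^{(i)}(s)+\gamma(1-R)V^{(i)}(s'),\qquad V^{(i)}(s)=\max_aQ^{(i)}(s,a).$$
It then averages the tables, with weight $3/4$ on its own.

We claim that at all times there are $e,e'\in[0,\alpha]$ such that the tables have the following form.

| Entry | Agent 1 | Agent 2 |
|---|---|---|
| $(x,00)$ | $H+e$ | $H-e$ |
| $(x,11)$ | $H-e'$ | $H+e'$ |
| $(y,00)$ | $H$ | $H$ |
| all others | in $[H-1,H-1+\alpha]$ | in $[H-1,H-1+\alpha]$ |

Indeed, this form implies $H=V^{(i)}(y)\le V^{(i)}(x)\le H+\alpha$, so the last two rows are preserved. A visit to $(x,00)$ replaces $e$ by $((1-\alpha)e+\alpha)/2$, and any other step replaces it by $e/2$. The same holds for $e'$ and $(x,11)$.

Almost surely, $(x,00)$ is eventually visited, and $e>0$ at all later times. At $x$, agent 1's unique maximizer is then $00$ and agent 2's is $11$. The team plays $01$, whose robust value at $x$ is zero. Both tables stay within $\alpha$ of $Q^*$, while the greedy policy has loss one forever.

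## 5. CONCLUSION

We characterized the cost of turning approximate Q-tables into a robust joint policy. The bounds are sharp up to constants for an unlimited seed at every accuracy, and for every finite seed as the error vanishes. When both resources are limited, Theorems 3 and 4 leave a factor of at most $O(N+\log(1/\epsilon))$, which we have not closed. The threshold rule runs in linear time, but Algorithm 1 uses $M^S$ proposals in expectation, and we do not know an efficient rule attaining (4). Our lower bounds are worst-case statements about stationary policies formed from a local table and a seed or one message. Agents that continue to communicate, or that signal through their actions during execution, are outside this model.
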